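\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
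\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}

\title[Gaussian closure for high-dimensional SGD]{Gaussian closure and the exact range of universality for high-dimensional stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study online stochastic gradient descent with step size $O(1/d)$ for losses that see a $d$-dimensional sample through finitely many projections. Gheissari and Jagannath proved that the ODE limit known for Gaussian mixtures persists for mixtures of product measures with many moments, if the initialization and the means have polynomially small coordinates. We remove the assumptions of independence, isotropy and delocalization. Under moment conditions on the one-dimensional marginals of the data, we couple the entire trajectory, to within $o(1)$ in Euclidean norm, with a Gaussian process whose mean and covariance solve a closed system of ODEs. From this we derive a necessary and sufficient condition for the Gaussian ODE limit to hold. For non-Gaussian product measures the condition is that the largest coordinate of the relevant vectors tends to zero, at any rate, and for logistic regression a finite variance suffices. For isotropic data and randomly oriented vectors it is the thin-shell property.
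\end{abstract}

\maketitle

\section{Introduction}

In fixed dimension, online stochastic gradient descent (SGD) \cite{RM} with a small step size follows gradient flow for the population loss. When the dimension $d$ is comparable to the inverse step size, the accumulated sampling noise has norm of order one and alters this flow. For isotropic Gaussian data, and losses that depend on a few projections of the sample, the effect is well understood: finitely many \emph{summary statistics} converge to the solution of an autonomous ODE \cite{SS,Goldt19,BGJ}. Anisotropic Gaussian data were treated in \cite{CPPS}.

Goldt et al.\ \cite{Goldt20,Goldt22} predicted that such \emph{ballistic} limits extend to non-Gaussian data. Gheissari and Jagannath \cite[Theorem 1.3]{GJ} proved this under three main hypotheses. The noise has i.i.d.\ coordinates. These have $\max\{20q+4,q^2+4\}$ moments, where $q\ge1$ is the growth exponent of the first four derivatives of the loss. Finally, the initialization and the ground truth vectors have coordinates of size at most $d^{-1/2+\zeta}$, for some $\zeta<1/8$. They showed by example that some delocalization is needed, and they asked whether the product structure can be relaxed \cite[Section 1.4]{GJ}.

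Since then, Young \cite{Young} has proved learning guarantees for a single neuron under product measures with more than four moments, and has shown how they can fail for a target supported on one coordinate. Fan and Wang \cite{FW} found the limit of multi-pass SGD for data with independent coordinates and all moments; see also \cite{NI}. The breakdown of universality for empirical risk minimizers is studied in \cite{YLTL}.

Two questions remain. What does online SGD converge to when the data have no structure at all? And exactly when is the answer the Gaussian one? We answer both, under moment conditions only.

\subsubsection*{Our contributions}
We consider twice differentiable losses whose derivatives grow with exponent $q\ge0$.
\begin{itemize}
\item (Arbitrary data) Theorem~\ref{thm:main} shows that the whole parameter vector stays within $o(1)$ of a Gaussian process, whose mean and covariance obey closed equations. The features may be dependent and anisotropic, the labels may depend on them in any way, and the initialization may be localized.
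\item (Exact criterion) Theorem~\ref{thm:criterion} gives four conditions, involving only the data law and the vectors present at time zero, that are together necessary and sufficient for the Gaussian ODE limit.
\item (Product measures) Corollary~\ref{cor:product} gives the conclusion of \cite[Theorem 1.3]{GJ} with $2q+2$ moments and coordinates of size $o(1)$, and shows that the latter condition is necessary. It also identifies the limit when finitely many coordinates are macroscopic.
\end{itemize}

\subsection{Setting}
A sample is a pair $Z=(X,y)$ with $X\in\R^d$ and with $y$ in a fixed closed subset $\cY$ of a Euclidean space. The parameter is $\Theta=(\theta,w)\in\R^{d\times k_1}\times\R^{k_2}$, and $\theta^a$ is the $a$th column of $\theta$. As in \cite{GJ}, the loss is \emph{projective}:
\[
L(\Theta,Z)=\psi(\theta^\top X,w;y)+\Lambda\|\theta\|^2 .
\]
Given i.i.d.\ samples $Z_1,Z_2,\dots$, online SGD is the recursion
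\begin{equation}\label{eq:sgd}
\Theta_\ell=\Theta_{\ell-1}-\delta\nabla L(\Theta_{\ell-1},Z_\ell),\qquad\text{where } d\delta\to c\in[0,\infty).
\end{equation}
Limits are taken as $d\to\infty$, with $k_1,k_2,\Lambda$ and $\psi=\psi(x,w;y)$ fixed. We take $\Theta_0$ deterministic with $\|\Theta_0\|=O(1)$; a random initialization independent of the data is handled by conditioning. The norm $\|\cdot\|$ is Euclidean. The operator, Frobenius and trace norms of square matrices are marked by subscripts. We write $g=\nabla_x\psi$.

A function $f(x,w,y)$ \emph{has order $a$} if it is continuous and, for each $R$, satisfies $|f|\le C_R(1+\|x\|+\|y\|)^a$ whenever $\|w\|\le R$. Fix a real number $q\ge0$.

\begin{assumption}\label{a:loss}
The function $\psi$ is $C^2$ in $(x,w)$. The entries of $\nabla_x\psi$, $\nabla_w\psi$, $\nabla_x^2\psi$ and $\nabla_x\nabla_w\psi$ have order $q$, and those of $\nabla_w^2\psi$ have order $2q+2$.
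\end{assumption}

\begin{assumption}\label{a:data}
The variables $(|\langle v,X\rangle|+\|y\|)^{2q+2}$, indexed by $d$ and by unit vectors $v\in\R^d$, are uniformly integrable. In addition, either $\PP(\|X\|^2>Kd)\to0$ for some $K$, or $\sup_{d,v}\E(|\langle v,X\rangle|+\|y\|)^{2q+4}<\infty$.
\end{assumption}

The last moment bound implies all of Assumption~\ref{a:data}. The bound on $\nabla_w^2\psi$ is not listed in \cite{GJ}, though it holds in the examples there. We need it only to make the drift locally Lipschitz in $w$, a property which \cite{GJ} also uses.

\subsection{The ballistic phase for arbitrary data}
Define the mean gradient, the mean Hessian in $\theta$, and the second moment of the data term in the gradient:
\[
F(\Theta)=\E\nabla L(\Theta,Z),\qquad H(\Theta)=\E\nabla_\theta^2L(\Theta,Z),\qquad V(\Theta)=\E\big[(Xg^\top)\otimes(Xg^\top)\big].
\]
Here $g$ is evaluated at $(\theta^\top X,w,y)$, and $H,V$ are symmetric operators on $\R^{d\times k_1}$.

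\begin{defn}
The \emph{Gaussian closure} of \eqref{eq:sgd} is the system
\begin{equation}\label{eq:closure}
(\dot m_t,\dot w_t)=-\langle F\rangle_t,\qquad
\dot\Sigma_t=-H_t\Sigma_t-\Sigma_tH_t+\delta V_t,\qquad H_t=\langle H\rangle_t,\quad V_t=\langle V\rangle_t,
\end{equation}
with $(m_0,w_0)=\Theta_0$ and $\Sigma_0=0$. The bracket $\langle\cdot\rangle_t$ is the average over $\Theta=(\theta,w_t)$ with $\theta\sim\cN(m_t,\Sigma_t)$. A sequence of solutions is \emph{bounded on $[0,T]$} if $\sup_d\sup_{t\le T}(\|m_t\|^2+\|w_t\|^2+\tr\Sigma_t)<\infty$.
\end{defn}

Bounded solutions exist for some $T>0$, and for every $T$ if $\nabla\psi$ and $\nabla_x^2\psi$ are bounded (Lemma~\ref{lem:exist}). In general they may blow up, as they may for Gaussian data. With $B$ a standard Brownian motion in $\R^{d\times k_1}$, set
\begin{equation}\label{eq:OU}
\vt_t=(m_t+\xi_t,w_t),\qquad d\xi_t=-H_t\xi_t\,dt+(\delta V_t)^{1/2}dB_t,\qquad \xi_0=0 .
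\end{equation}
This is a Gaussian process, and $\Cov(\xi_t)=\Sigma_t$. Our main result is the following.

\begin{thm}[Gaussian closure is asymptotically exact]\label{thm:main}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:data} hold, and take any sequence of solutions of \eqref{eq:closure} bounded on $[0,T]$. Then the samples and the Brownian motion can be coupled so that
\begin{equation}\label{eq:coupling}
\sup_{t\le T}\|\Theta_{\lfloor t/\delta\rfloor}-\vt_t\|\to0\qquad\text{in probability.}
\end{equation}
Moreover, if $\varphi=\varphi_d$ satisfies $|\varphi(\Theta)-\varphi(\Theta')|\le K(1+\|\Theta\|+\|\Theta'\|)^K\|\Theta-\Theta'\|$ with $K$ independent of $d$, then
\begin{equation}\label{eq:observables}
\sup_{t\le T}\big|\varphi(\Theta_{\lfloor t/\delta\rfloor})-\E\varphi(\vt_t)\big|\to0\qquad\text{in probability.}
\end{equation}
\end{thm}

For instance, $\langle\theta^a,\theta^b\rangle$ is asymptotic to $\langle m_t^a,m_t^b\rangle+\tr\Sigma_t^{ab}$, where $\Sigma^{ab}_t$ is the $(a,b)$ block of $\Sigma_t$. When $c>0$ the vector $\xi_t$ typically has norm of order one, so the theorem is not a small-noise expansion about gradient flow.

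\subsection{The exact range of universality}
Let $Y\in\R^d$ be a noise vector such that $(Y,0)$ satisfies Assumption~\ref{a:data}. A \emph{frame} is a sequence of matrices $U\in\R^{d\times r}$ with orthonormal columns, with $r$ fixed.

\begin{defn}\label{def:task}
A \emph{task on $U$} consists of a loss satisfying Assumption~\ref{a:loss}, an initialization, and data
\[
X=\mu^J+Y,\qquad y=(J,\theta_*^\top X).
\]
Here $J$ is independent of $Y$ and has a fixed law on a finite set, and $\theta_*$ has a fixed number of columns. We require that $w_0$ converges, and that $\|\mu^a-U\beta_a\|$, $\|\theta_0-UA_0\|$ and $\|\theta_*-UA_*\|$ tend to zero for some fixed $\beta_a$, $A_0$ and $A_*$.
\end{defn}

Every choice of means, teachers and initialization whose Gram matrix converges is of this form. Indeed, one selects a maximal subfamily with nonsingular limiting Gram matrix and orthonormalizes it. If the largest coordinate of the original vectors tends to zero, then so does $\|U\|_\infty:=\max_{i,a}|U_{ia}|$.

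Let $\pi$ be a law on $\R^r$ with a finite moment of order $2q+2$. Write $\bE$ for the expectation over independent $J$, $\eta\sim\pi$ and $G\sim\cN(0,I_{k_1})$, with functions of $(x,w,y)$ evaluated at
\[
x=A_t^\top\zeta+Q_t^{1/2}G,\qquad w=w_t,\qquad y=(J,A_*^\top\zeta),\qquad\text{where }\zeta=\beta_J+\eta .
\]
Consider the dimension-free system, started from $(A_0,0,\lim w_0)$,
\begin{equation}\label{eq:ode}
\dot A_t=-\bE[\zeta g^\top]-2\Lambda A_t,\qquad
\dot Q_t=-\bar H_tQ_t-Q_t\bar H_t+c\bar V_t,\qquad
\dot w_t=-\bE\nabla_w\psi,
\end{equation}
where $\bar H_t=\bE\nabla_x^2\psi+2\Lambda I$ and $\bar V_t=\bE[gg^\top]$. We say that $(Y,U)$ \emph{has ballistic limit $\pi$} if, for every task on $U$ and every solution of \eqref{eq:ode} on an interval $[0,T]$, the statistics $(U^\top\theta,\theta^\top\theta,w)$ of $\Theta_{\lfloor t/\delta\rfloor}$ converge to $(A_t,A_t^\top A_t+Q_t,w_t)$, uniformly on $[0,T]$, in probability.

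\begin{thm}[Criterion for universality]\label{thm:criterion}
Let $W=U^\top Y$ and $P=I-UU^\top$. If $c>0$, then $(Y,U)$ has ballistic limit $\pi$ if and only if the following hold for all bounded continuous $f:\R^r\to\R$:
\begin{enumerate}
\item[(U1)] $\E f(W)\to\pi(f)$;
\item[(U2)] $\|\E[f(W)PY]\|\to0$;
\item[(U3)] $\|Y\|^2/d\to1$ in probability;
\item[(U4)] $d^{-1/2}\|\E[f(W)(YY^\top-I)]\|_\Fr\to0$.
\end{enumerate}
If $c=0$, then $(Y,U)$ has ballistic limit $\pi$ if and only if \textup{(U1)} and \textup{(U2)} hold.
\end{thm}

Standard Gaussian noise satisfies these conditions for every frame, with $\pi=\gamma_r:=\cN(0,I_r)$. So having ballistic limit $\gamma_r$ is precisely universality in the sense of \cite{GJ}. To compare formulas, note that Gaussian integration by parts gives, for $S=A^\top A+Q$,\footnote{Display (2.2) of \cite{GJ} has $2\Lambda$ in place of $4\Lambda$ and the opposite sign on the last term. These appear to be misprints: the computation in the proof there leads to the formula given here.}
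\[
\dot S=-\bE[xg^\top+gx^\top]-4\Lambda S+c\,\bE[gg^\top].
\]

\subsubsection{Proof outline}
The proof in \cite{GJ} shows that SGD never leaves a region in which projections of the data obey a central limit theorem. For general data there is no such region. We use instead that the parameter is itself a sum of many small terms.

We cut time into blocks of about $h/\delta$ steps and freeze the parameter in each block, a discretization familiar from \cite{CCM,FW}. The noise in a block is then a sum of i.i.d.\ vectors, whose number is at least of order $d$. Section~\ref{sec:clt} proves that such a sum is $o(1)$-close to a Gaussian vector in Wasserstein distance. Section~\ref{sec:gaussian} shows that, at a Gaussian parameter with covariance $O(1/d)$, the drift $F$ is nearly affine and $V$ is nearly constant. The reason is that two independent samples are nearly orthogonal. These facts make \eqref{eq:OU} an approximate solution of \eqref{eq:sgd}, and Section~\ref{sec:coupling} concludes by Gronwall's inequality. Theorem~\ref{thm:criterion} is deduced in Section~\ref{sec:criterion}.

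Gaussian closure is an old approximation scheme. Equations of the form \eqref{eq:closure} appear in filtering \cite{Sarkka} and variational inference \cite{LCBBR}. Schmid and Murray \cite{SM} recently proposed related equations for SGD, by a formal expansion in small fluctuations.

\subsubsection{Role of the hypotheses}
Uniform integrability cannot be weakened to boundedness of the same moments: Theorem~\ref{thm:main} then fails for $q=0$. Also, (U4) does not follow from (U1)--(U3), even for isotropic data. Both examples are in Section~\ref{sec:counter}.

\subsubsection{Relation to Gaussian equivalence}
Apply \eqref{eq:observables} to $\varphi(\Theta)=\E f(\theta^\top X,y)$ with $f$ Lipschitz. It shows that, for a fresh sample, the pair $(\theta_{\lfloor t/\delta\rfloor}^\top X,y)$ has asymptotically the law of
\[
\big(m_t^\top X+\Sigma_t(X)^{1/2}G,\ y\big),\qquad\text{where }\Sigma_t(X)_{ab}=\langle X,\Sigma_t^{ab}X\rangle .
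\]
This conditional Gaussianity is the form that the Gaussian equivalence property of \cite{Goldt20,Goldt22} takes for general data.

\subsection{Examples}

\subsubsection*{Product measures}
We first return to the data considered in \cite{GJ}.

\begin{cor}\label{cor:product}
Let $Y$ have i.i.d.\ coordinates with a fixed law $\nu$ of mean zero and variance one, having a finite moment of order $2q+2$.
\begin{enumerate}
\item[(a)] If $\|U\|_\infty\to0$, then $(Y,U)$ has ballistic limit $\gamma_r$. If $\nu$ is not Gaussian, the converse holds too.
\item[(b)] If $U=(e_1,\dots,e_{r_0},U')$ with $\|U'\|_\infty\to0$, then $(Y,U)$ has ballistic limit $\nu^{\otimes r_0}\otimes\gamma_{r-r_0}$.
\end{enumerate}
\end{cor}

Multi-class logistic regression has $q=0$, so a finite variance suffices, where \cite{GJ} requires $24$ moments. Phase retrieval has $q=3$, so $8$ moments replace $64$. Part (b) gives the limit in \cite[Proposition 5.1]{GJ}, where it was shown only that the Gaussian ODE fails. A reduction of the same type, for one neuron and a one-coordinate target, appears in \cite{Young}.

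\subsubsection*{Dependent data and random frames}
Now suppose that the means, teachers and initialization are in random position. This includes independent $\cN(0,I/d)$ vectors.

\begin{cor}\label{cor:random}
Let $c>0$. Let $(Y,0)$ satisfy Assumption~\ref{a:data}, with $\E Y=0$ and $\E YY^\top=I$. Let $U$ be a uniformly random frame, independent of the noise. Then $(Y,U)$ has ballistic limit $\gamma_r$, in probability over both $U$ and the samples, if and only if $\|Y\|^2/d\to1$ in probability.
\end{cor}

All isotropic log-concave laws qualify, for every $q$, by Borell's lemma and the thin-shell theorem \cite{Klartag}. For logistic regression, so does every vector of four-wise independent uniform signs. That conditions like (U1), (U2) and (U4) hold for most frames is a classical theme \cite{Sudakov,DF,HL,Leeb}. What is new here is that they characterize the behavior of SGD.

\subsection{Further questions}
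Like \cite[Theorem 1.3]{GJ}, our results are qualitative and concern a fixed horizon $T$. We do not obtain rates, and we do not study the diffusive phase. We do not claim that the exponent $2q+2$ is optimal when $q>0$.

\section{Projective models at a Gaussian parameter}\label{sec:gaussian}

This section collects regularity estimates, and then shows that the drift linearizes at a Gaussian parameter. Assumptions~\ref{a:loss} and~\ref{a:data} are in force, and constants $C$ never depend on $d$.

\subsection{Regularity estimates}
Call a family of random variables \emph{tame} if their absolute values, raised to the power $2q+2$, are uniformly integrable. A sum of tame families is tame. A product of powers of tame variables is uniformly integrable if the exponents add up to at most $2q+2$. The variable $\rho=\|X\|/\sqrt d$ is tame, because $\rho^{2q+2}\le d^{-1}\sum_i|X_i|^{2q+2}$ and averaging preserves uniform integrability. For tame $\Xi\ge0$ we shall often use that
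\begin{equation}\label{eq:replace}
|\chi|\le C(1+\Xi)^{2q}\ \text{ and }\ \chi\to0\text{ in probability}
\quad\Longrightarrow\quad\sup_{\|v\|\le1}\E\big[|\chi|(1+\langle v,X\rangle^2)\big]\to0 .
\end{equation}
The supremum bounds each of $|\E\chi|$, $\|\E[\chi X]\|$ and $\|\E[\chi XX^\top]\|_\op$.

For $f$ of order $2q$, evaluated at $(\theta^\top X,w,y)$, put
\[
E_f(\Theta)=\E f,\qquad v_f(\Theta)=\E[fX],\qquad M_f(\Theta)=\E[fXX^\top].
\]
These are continuous in $\Theta$. Testing against unit vectors and using H\"older's inequality gives
\begin{equation}\label{eq:growth}
|E_f(\Theta)|+\|v_f(\Theta)\|+\|M_f(\Theta)\|_\op\le C_R(1+\|\theta\|)^{2q}\qquad\text{for }\|w\|\le R .
\end{equation}
The components of $F$ are $v_{g_a}+2\Lambda\theta^a$ and $E_{\partial_{w_b}\psi}$. The blocks of $H-2\Lambda I$ are $M_{\partial_bg_a}$, where $\partial_b=\partial/\partial x_b$, and those of $V$ are $M_{g_ag_b}$. Let $\cE(\Theta,Z)=\nabla L(\Theta,Z)-F(\Theta)$ be the gradient noise.

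\begin{lem}\label{lem:reg}
Fix $R$. The variables $\langle u,\cE(\Theta,Z)\rangle^2$ and $\delta\|\cE(\Theta,Z)\|^2$, for $\|u\|\le1$ and $\|\Theta\|\le R$, are uniformly integrable. Uniformly over $\|\Theta\|,\|\Theta'\|\le R$,
\begin{align}
\|F(\Theta)-F(\Theta')\|&\le C\|\Theta-\Theta'\|,\label{eq:lipF}\\
\delta\,\E\|\cE(\Theta,Z)-\cE(\Theta',Z)\|^2&\le C\|\Theta-\Theta'\|^2+o(1),\label{eq:lipE}\\
\delta\|V(\Theta)-V(\Theta')\|_{\tr}&\le C\|\Theta-\Theta'\|+o(1).\label{eq:lipV}
\end{align}
\end{lem}

\begin{proof}
Let $\Xi=1+\|y\|+\|\theta^\top X\|+\|\theta'^\top X\|$, which is tame. For $u\in\R^{d\times k_1}$ we have $\langle u,Xg^\top\rangle^2\le C\|u^\top X\|^2\Xi^{2q}$. Also $\delta\|Xg^\top\|^2\le C\rho^2\Xi^{2q}$ and $\|\nabla_w\psi\|^2\le C\Xi^{2q}$. Centering preserves uniform integrability, so the first claim follows.

Let $\Delta=\|(\theta-\theta')^\top X\|+\|w-w'\|$, and let $g'$ be the value of $g$ at $\Theta'$. By the mean value theorem, $\|g-g'\|\le C\Xi^q\Delta$, and the two values of $\nabla_w\psi$ differ by at most $C\Xi^q\Delta+C\Xi^{2q+2}\|w-w'\|$. The $L^{2q+2}$ norm of $\Delta$ is at most $C\|\Theta-\Theta'\|$. Testing against a unit vector and applying H\"older's inequality gives \eqref{eq:lipF}.

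Next we claim that
\begin{equation}\label{eq:lipg}
\delta\,\E\|X(g-g')^\top\|^2\le C\,\E[\rho^2\|g-g'\|^2]\le C\|\Theta-\Theta'\|^2+o(1).
\end{equation}
If the moments of order $2q+4$ are bounded, then so are those of $\rho$, and we apply H\"older's inequality to $\rho^2\Xi^{2q}\Delta^2$. Otherwise, the event $\{\rho^2\le K\}$ contributes at most $CK\E[\Xi^{2q}\Delta^2]$, and its complement contributes at most $C\E[\rho^2\Xi^{2q};\rho^2>K]=o(1)$. This proves \eqref{eq:lipg}. The $w$-component contributes $O(\delta)$ to \eqref{eq:lipE}, so \eqref{eq:lipE} follows. Finally, \eqref{eq:lipV} follows from \eqref{eq:lipg}, Cauchy--Schwarz, and the bound $\|a\otimes a-b\otimes b\|_{\tr}\le\|a-b\|(\|a\|+\|b\|)$.
\end{proof}

\begin{lem}\label{lem:exist}
For some $T>0$, the system \eqref{eq:closure} has a sequence of solutions bounded on $[0,T]$. If $\nabla\psi$ and $\nabla_x^2\psi$ are bounded, this holds for every $T$. Along any bounded sequence, $\|\dot m_t\|$, $\|\dot w_t\|$, $\|H_t\|_\op$ and $\|V_t\|_\op$ are uniformly bounded.
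\end{lem}

\begin{proof}
Extend the bracket to all symmetric $\Sigma$ by using the positive part of $\Sigma$. The vector field is then continuous, so Peano's theorem gives a solution that can be continued while it stays bounded. By variation of constants, $\Sigma_t\succeq0$. Let $n_t=\|m_t\|^2+\|w_t\|^2+\tr\Sigma_t$. While $n_t\le R$, every moment of $\|\theta\|$ under $\cN(m_t,\Sigma_t)$ is bounded in terms of $R$. So \eqref{eq:growth} bounds the four quantities in the statement. Since $\delta\tr V_t\le C\|V_t\|_\op$, we get $|\dot n_t|\le C_R$, which gives a time $T$ independent of $d$. If $\nabla\psi$ and $\nabla_x^2\psi$ are bounded, then $|\dot n_t|\le C(1+n_t)$.
\end{proof}

The same use of Peano's theorem produces solutions of \eqref{eq:ode}, with $Q_t\succeq0$.

\subsection{A linearization lemma}
We need two standard facts about a Gaussian vector $\xi\sim\cN(0,\Sigma)$. The first is the Poincar\'e inequality $\Var\phi(\xi)\le\|\Sigma\|_\op\E\|\nabla\phi(\xi)\|^2$; see \cite{BLM}. The second is that, if $(a,b)$ is a centered Gaussian pair and $\phi,\phi'$ are Lipschitz, then
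\begin{equation}\label{eq:cov}
|\Cov(\phi(a),\phi'(b))|\le\Lip(\phi)\Lip(\phi')\,\|\E[ab^\top]\|_\op .
\end{equation}
To see this for smooth functions, let $b'$ be an independent copy of $b$. By Gaussian integration by parts, the derivative of $s\mapsto\E[\phi(a)\phi'(sb+\sqrt{1-s^2}\,b')]$ is $\E\langle\nabla\phi,\E[ab^\top]\nabla\phi'\rangle$. The general case follows by mollification.

\begin{lem}\label{lem:linear}
Fix $R$, and let $f$ have order $2q$. Let $\vt=(m+\xi,w)$ with $\xi\sim\cN(0,\Sigma)$. Uniformly over $\|m\|,\|w\|\le R$ and $\|\Sigma\|_\op\le R/d$,
\begin{equation}\label{eq:Mconc}
d^{-1}\,\E\|M_f(\vt)-\E M_f(\vt)\|_\Fr^2\to0 .
\end{equation}
If also $\nabla_xf$ exists and has order $2q$, then $\Var E_f(\vt)\to0$ and
\begin{equation}\label{eq:vlin}
\E\Big\|v_f(\vt)-\E v_f(\vt)-\sum_a\E[M_{\partial_af}(\vt)]\,\xi^a\Big\|^2\to0 .
\end{equation}
\end{lem}

\begin{proof}
Suppose first that $f$ is bounded and Lipschitz. Let $Z'$ be an independent copy of $Z$. By Fubini's theorem, the left side of \eqref{eq:Mconc} equals
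\begin{equation}\label{eq:twocopy}
\E_{Z,Z'}\Big[\frac{\langle X,X'\rangle^2}{d}\Cov_\xi\Big(f\big((m+\xi)^\top X,w,y\big),\,f\big((m+\xi)^\top X',w,y'\big)\Big)\Big].
\end{equation}
Given $Z$ and $Z'$, the cross-covariance of $\xi^\top X$ and $\xi^\top X'$ has entries $\langle X,\Sigma^{ab}X'\rangle$, and
\[
\E\langle X,\Sigma^{ab}X'\rangle^2\le C\,\E\|\Sigma^{ab}X'\|^2\le C/d .
\]
By \eqref{eq:cov}, the covariance in \eqref{eq:twocopy} tends to zero in probability. It is also bounded. It thus suffices to check that $\langle X,X'\rangle^2/d$ is uniformly integrable. Write this variable as $\rho^2\tau^2$, where $\tau=\langle X/\|X\|,X'\rangle$ (and $\tau=0$ if $X=0$). Conditioning on $X$,
\[
\E[\rho^2\tau^2;\rho^2\tau^2>K^2]\le C\,\E[\rho^2;\rho^2>K]+C\sup_{\|v\|=1}\E[\langle v,X\rangle^2;\langle v,X\rangle^2>K],
\]
which tends to zero as $K\to\infty$, uniformly in $d$.

For general $f$, fix $\eps\in(0,1)$ and $K$. Uniform approximation on a compact set, followed by a cutoff, gives a bounded Lipschitz $\tilde f$ such that
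\[
|f-\tilde f|\le\eps+|f|\,\mathbf 1\{\|x\|+\|y\|>K\}\qquad\text{for }\|w\|\le R .
\]
The bound \eqref{eq:growth} holds for $f-\tilde f$ with a constant independent of $\eps$ and $K$, and all moments of $\|\vt\|$ are bounded. So we can choose $R'$, independent of $K$, with $\E[\|M_{f-\tilde f}(\vt)\|_\op^2;\|\vt\|>R']\le\eps^2$. By uniform integrability we can then choose $K$ so that $\|M_{f-\tilde f}(\theta,w)\|_\op\le C\eps$ for all $\|\theta\|\le R'$, with $C$ independent of $R'$. As $d^{-1}\|M\|_\Fr^2\le\|M\|_\op^2$, the limit superior in \eqref{eq:Mconc} is at most $C\eps^2$. This proves \eqref{eq:Mconc}.

For the remaining claims, the gradient of $E_f$ in $\theta^a$ is $v_{\partial_af}$, and the Jacobian of $v_f$ in $\theta^a$ is $M_{\partial_af}$. The Poincar\'e inequality and \eqref{eq:growth} give $\Var E_f(\vt)\le C/d$. The vector in \eqref{eq:vlin} is centered. Applying the Poincar\'e inequality to each of its coordinates bounds the left side of \eqref{eq:vlin} by
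\[
\frac Rd\sum_a\E\|M_{\partial_af}(\vt)-\E M_{\partial_af}(\vt)\|_\Fr^2,
\]
which tends to zero by \eqref{eq:Mconc}.
\end{proof}

\section{A central limit theorem in proportional dimension}\label{sec:clt}

In this section we compare an average of $n$ i.i.d.\ vectors in dimension $D=O(n)$ with a Gaussian, in the quadratic Wasserstein distance $\mathcal W_2$. When $D\asymp n$, both vectors typically have norm of order one. The general estimates for summands of norm $O(\sqrt D)$ \cite{Zhai,EMZ,FSWW} then give no better than $O(1)$, while \cite{CFP} gives $o(1)$ under a Poincar\'e inequality. We need $o(1)$ from the marginals alone. The notation is local to this section.

\begin{prop}\label{prop:clt}
For a sequence $n\to\infty$, let $X=X^{(n)}$ be a centered vector in $\R^D$ with covariance $\Sigma$, where $D=O(n)$. Suppose that the variables $\langle u,X^{(n)}\rangle^2$, $\|u\|\le1$, are uniformly integrable. Then, for i.i.d.\ copies $X_1,\dots,X_n$,
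\[
\mathcal W_2\Big(\frac1n\sum_{i=1}^nX_i,\ \cN(0,\Sigma/n)\Big)\to0 .
\]
\end{prop}

The proof uses the data-processing inequality, the joint lower semicontinuity of relative entropy under weak convergence \cite{Posner}, and Talagrand's inequality \cite{Talagrand} in the form $\mathcal W_2^2(\mu,\cN(0,\Sigma))\le2\|\Sigma\|_\op\KL(\mu\,\|\,\cN(0,\Sigma))$. The last of these is also used in \cite{Zhai}. Our lower bound on mutual information is in the spirit of the classical principle that Gaussian noise is the worst additive noise.

\begin{proof}
Put $\eta_i=X_i/\sqrt n$. The norm $\|\Sigma\|_\op$ is bounded. The variable $\|\eta_1\|^2$ is uniformly integrable, being $D/n$ times an average of squared coordinates of $X_1$. Fix $\eps>0$ and an independent $G\sim\cN(0,I_D)$, and set
\[
S_j=\eps G+\eta_1+\dots+\eta_j,\qquad \Sigma_j=\eps^2I+\tfrac jn\Sigma,\qquad \mathcal D_j=\KL(S_j\,\|\,\cN(0,\Sigma_j)).
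\]
Then $\mathcal D_0=0$ and $\mathcal D_j=\frac12\log\det(2\pi e\Sigma_j)-\mathsf h(S_j)$, where $\mathsf h$ is differential entropy. These are finite, since $\mathsf h(S_j)\ge\mathsf h(\eps G)$.

For $z\in\R^D$ let $u=\Sigma_j^{-1}z$ and $s=s_j(z)=\langle u,z\rangle$. Using $\log\det(I+M)\le\tr M$ for $M\succeq0$,
\[
\log\det\Sigma_{j+1}-\log\det\Sigma_j\le\tfrac1n\tr(\Sigma_j^{-1}\Sigma)=\E s_j(\eta_1).
\]
The difference $\mathsf h(S_{j+1})-\mathsf h(S_j)$ is the mutual information between $\eta_{j+1}$ and $S_{j+1}$. It therefore equals the average of $\KL(z+S_j\,\|\,S_{j+1})$ over $z$ distributed as $\eta_1$. Projecting both laws onto $u$ gives
\[
\KL(z+S_j\,\|\,S_{j+1})\ge I_j(z):=\KL\big(s+\langle u,S_j\rangle\,\big\|\,\langle u,S_{j+1}\rangle\big).
\]
Hence
\begin{equation}\label{eq:increment}
\mathcal D_{j+1}-\mathcal D_j\le\E\big[\tfrac12s_j(\eta_1)-I_j(\eta_1)\big].
\end{equation}

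We claim that, for every $K$,
\begin{equation}\label{eq:claim}
\limsup_{n\to\infty}\ \sup_{j<n,\ \|z\|\le K}\big[\tfrac12s_j(z)-I_j(z)\big]\le0 .
\end{equation}
Take any sequence of pairs $(j,z)$ in this range. We have $\|u\|\le K/\eps^2$, and we may pass to a subsequence along which $s\to s_\infty$. There is nothing to prove if $s_\infty=0$. The variance of $\langle u,S_j\rangle$ is exactly $s$. For every $a>0$,
\[
j\,\E\big[\langle u,\eta_1\rangle^2;|\langle u,\eta_1\rangle|>a\big]\le\E\big[\langle u,X\rangle^2;|\langle u,X\rangle|>a\sqrt n\big]\to0 .
\]
By Lindeberg's theorem, $\langle u,S_j\rangle$ converges in law to $\cN(0,s_\infty)$. So does $\langle u,S_{j+1}\rangle$, since the extra term has variance $O(1/n)$. Lower semicontinuity now gives
\[
\liminf I_j(z)\ge\KL\big(\cN(s_\infty,s_\infty)\,\|\,\cN(0,s_\infty)\big)=s_\infty/2,
\]
which proves \eqref{eq:claim}.

The event $\{\|\eta_1\|>K\}$ contributes at most $\eps^{-2}\E[\|\eta_1\|^2;\|\eta_1\|>K]$ to \eqref{eq:increment}. Summing over $j$, and letting $n\to\infty$ and then $K\to\infty$, we obtain $\mathcal D_n=o(n)$. By Talagrand's inequality, $\mathcal W_2(S_n,\cN(0,\Sigma_n))=o(\sqrt n)$. Removing $\eps G$ from both vectors costs at most $2\eps\sqrt D$. Divide by $\sqrt n$ and let $\eps\to0$.
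\end{proof}

Since the sequence of laws was arbitrary, the convergence is uniform over any family of laws whose squared marginals are jointly uniformly integrable.

\section{The parameter stays close to a Gaussian process under SGD}\label{sec:coupling}

We prove a version of Theorem~\ref{thm:main} in which \eqref{eq:closure} need only hold approximately. This is the version used in Section~\ref{sec:criterion}.

\begin{prop}\label{prop:shadow}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:data} hold. For each $d$, let $(m_t,w_t)_{t\le T}$ be a deterministic $C^1$ path. Let $H_t$ and $V_t\succeq0$ be deterministic continuous paths of symmetric operators. Suppose that $m_t,w_t,\dot m_t,\dot w_t$ and the operator norms of $H_t,V_t$ are uniformly bounded. Define $\vt$ by \eqref{eq:OU}. If $\|\Theta_0-\vt_0\|\to0$ and, for each $t$,
\begin{equation}\label{eq:approx}
\|(\dot m_t,\dot w_t)+\E F(\vt_t)\|+\sqrt\delta\,\|H_t-\E H(\vt_t)\|_\Fr+\sqrt\delta\,\|V_t-\E V(\vt_t)\|_\Fr\to0,
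\end{equation}
then \eqref{eq:coupling} holds under some coupling, and \eqref{eq:observables} holds.
\end{prop}

\begin{proof}
Fix an integer $\kappa\ge T$ and put $h=T/\kappa$. Below, constants $C$ do not depend on $h$, and $o(1)$ refers to $d\to\infty$ with $h$ fixed.

\medskip\noindent\emph{Step 1: bounds on the Gaussian process.}
Write
\[
\vt_t=\vt_0+\int_0^tb_s\,ds+(N_t,0),\qquad b_t=(\dot m_t-H_t\xi_t,\dot w_t),\qquad N_t=\int_0^t(\delta V_s)^{1/2}dB_s .
\]
Gronwall's inequality gives $\|\Cov\xi_t\|_\op\le C\delta$ and $\sup_t\|\xi_t\|\le C\sup_t\|N_t\|$. By Doob's inequality, $\sup_{t\in[s,s']}\|N_t-N_s\|$ has mean at most $C\sqrt{s'-s}$. This variable is the supremum of a centered Gaussian process with variances at most $C\delta$. By the Borell--TIS inequality \cite{BLM}, it deviates from its mean by more than $a$ with probability at most $2e^{-a^2/(C\delta)}$.

It follows that $\sup_t\|\vt_t\|$ has bounded moments of all orders, and is at most a constant $R$ with probability $1-o(1)$. Covering $[0,T]$ by finitely many overlapping intervals of length $4h$ also gives
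\begin{equation}\label{eq:modulus}
\E\omega^2\le Ch+o(1),\qquad\text{where }\omega=\sup_{|t-s|\le2h}\|\vt_t-\vt_s\| .
\end{equation}
Let $\check\vt_t$ be the nearest point to $\vt_t$ in the ball of radius $R$. Then $\E\sup_t\|\check\vt_t-\vt_t\|^2\to0$, and the increments of $\check\vt$ are no larger than those of $\vt$. We claim that
\begin{equation}\label{eq:consistent}
\int_0^T\E\|b_t+F(\check\vt_t)\|^2dt\to0,\qquad\int_0^T\delta\,\E\|V_t-V(\check\vt_t)\|_{\tr}\,dt\to0 .
\end{equation}
The integrands are bounded, so we may fix $t$. By \eqref{eq:growth} and the moment bounds, we may replace $\check\vt_t$ by $\vt_t$. Lemma~\ref{lem:linear}, applied to $g_a$ and to $\partial_{w_b}\psi$, shows that
\[
F(\vt_t)-\E F(\vt_t)-\big(\E[H(\vt_t)]\xi_t,0\big)\to0\qquad\text{in }L^2 .
\]
Also $\E\|(H_t-\E H(\vt_t))\xi_t\|^2\le C\delta\|H_t-\E H(\vt_t)\|_\Fr^2$. With \eqref{eq:approx}, this gives the first limit. For the second, use $\delta\|\cdot\|_{\tr}\le C\sqrt\delta\|\cdot\|_\Fr$, together with \eqref{eq:approx} and \eqref{eq:Mconc} for $f=g_ag_b$.

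\medskip\noindent\emph{Step 2: the coupling.}
For $0\le j\le\kappa$ let $\ell_j=\lfloor jh/\delta\rfloor$ and $t_j=\delta\ell_j$. We take $d$ so large that $\delta\le h/2$. For $j<\kappa$ define
\[
S_j(\Theta)=-\delta\sum_{\ell_j<\ell\le\ell_{j+1}}\cE(\Theta,Z_\ell),\qquad\Gamma_j=(N_{t_{j+1}}-N_{t_j},0).
\]
Let $\Theta$ be deterministic with $\|\Theta\|\le R$. The $w$-component of $S_j(\Theta)$ has second moment $O(\delta)$. By Lemma~\ref{lem:reg}, Proposition~\ref{prop:clt} applies to the $\theta$-component, with $n=\ell_{j+1}-\ell_j$ and $D=dk_1$. Uniformly in $\Theta$, that component is therefore $o(1)$-close in $\mathcal W_2$ to a centered Gaussian with covariance $\delta(t_{j+1}-t_j)\Cov(Xg^\top)$. The operator $\Cov(Xg^\top)$ differs from $V(\Theta)$ by a rank-one operator of bounded norm. For positive semidefinite $M,M'$, the Powers--St\o rmer inequality \cite{PS} gives
\[
\mathcal W_2^2(\cN(0,M),\cN(0,M'))\le\|M^{1/2}-M'^{1/2}\|_\Fr^2\le\|M-M'\|_{\tr}.
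\]
Consequently, uniformly in $\Theta$,
\begin{equation}\label{eq:block}
\mathcal W_2^2(S_j(\Theta),\Gamma_j)\le2\int_{t_j}^{t_{j+1}}\delta\|V_t-V(\Theta)\|_{\tr}\,dt+o(1).
\end{equation}

By disintegration, an optimal coupling in \eqref{eq:block} extends to a coupling of the samples in block $j$ with the Brownian increments on $[t_j,t_{j+1}]$. We can make this depend measurably on $\Theta$ at a cost $o(1)$. Indeed, for fixed $d$ the map $\Theta\mapsto S_j(\Theta)\in L^2$ is uniformly continuous on the ball, so we may use a single coupling on each cell of a fine finite partition.

Now generate the blocks successively, using in block $j$ the coupling for $\Theta=\check\vt_{t_j}$. Given the earlier blocks, the new samples are i.i.d.\ with the correct law, and the new increments are Brownian. So both marginal laws are correct. For $\ell_j\le\ell<\ell_{j+1}$, or for $\ell=\ell_\kappa$ and $j=\kappa$, set
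\[
\bar\vt_\ell=\check\vt_{t_j},\qquad\cG_\ell=\sigma(Z_1,\dots,Z_\ell;\ B_s,\,s\le t_j).
\]
Then $\Theta_\ell$ and $\bar\vt_\ell$ are $\cG_\ell$-measurable, and $Z_{\ell+1}$ is independent of $\cG_\ell$.

Write $S_j=S_j(\check\vt_{t_j})$. The vectors $\Gamma_j-S_j$ are martingale differences for $(\cG_{\ell_j})_j$. By Doob's inequality, \eqref{eq:block}, \eqref{eq:consistent}, \eqref{eq:lipV} and \eqref{eq:modulus},
\begin{equation}\label{eq:blocksum}
\E\max_{j\le\kappa}\Big\|\sum_{i<j}(\Gamma_i-S_i)\Big\|^2\le4\sum_{j<\kappa}\E\|\Gamma_j-S_j\|^2\le C\,\E\omega+o(1)\le C\sqrt h+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the Gaussian process nearly solves the recursion.}
Let
\[
\cR_\ell=\bar\vt_\ell-\Theta_0+\delta\sum_{i<\ell}\nabla L(\bar\vt_i,Z_{i+1}).
\]
With $j$ the block of $\ell$, we have the identity
\[
\cR_\ell=(\check\vt_{t_j}-\vt_{t_j})+(\vt_0-\Theta_0)+\Big[\int_0^{t_j}b_t\,dt+\delta\sum_{i<\ell}F(\bar\vt_i)\Big]+\sum_{i<j}(\Gamma_i-S_i)+\delta\sum_{\ell_j\le i<\ell}\cE(\check\vt_{t_j},Z_{i+1}).
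\]
The first two terms vanish uniformly in $L^2$. The bracket has norm at most $\int_0^T\|b_t+F(\check\vt_t)\|dt+C\omega+Ch$, by \eqref{eq:lipF}. The fourth term is controlled by \eqref{eq:blocksum}.

For the last term, condition on $\cG_{\ell_j}$. Split $\cE=\cE'+\cE''$, where $\cE'$ is the centered version of $\cE\mathbf 1\{\delta\|\cE\|^2\le K\}$. Then $\delta\|\cE'\|^2\le4K$. By Lemma~\ref{lem:reg}, $\delta\E\|\cE''\|^2\le\alpha(K)$, for a function $\alpha$ independent of $d$ and $h$ that tends to zero at infinity. A sum of $n$ independent centered vectors of norm at most $a$ has fourth moment at most $3n^2a^4$. By Doob's inequality, the largest partial sum of $\delta\cE'$ within one block thus has fourth moment at most $CK^2h^2$. The largest partial sum of $\delta\cE''$ has second moment at most $Ch\alpha(K)$. Summing each bound over the $T/h$ blocks, the maximum over $\ell$ of the last term has second moment at most $CK\sqrt h+C\alpha(K)$. Taking $K=h^{-1/4}$, we conclude that
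\begin{equation}\label{eq:residual}
\lim_{h\to0}\limsup_{d\to\infty}\E\max_{\ell\le\ell_\kappa}\|\cR_\ell\|^2=0 .
\end{equation}

\medskip\noindent\emph{Step 4: stability.}
By the definition of $\cR_\ell$,
\[
\Theta_\ell-\bar\vt_\ell=-\cR_\ell-\delta\sum_{i<\ell}\big[F(\Theta_i)-F(\bar\vt_i)\big]-\delta\sum_{i<\ell}\big[\cE(\Theta_i,Z_{i+1})-\cE(\bar\vt_i,Z_{i+1})\big].
\]
The last sum is a $(\cG_\ell)$-martingale. Let $\tau$ be the first $\ell$ with $\|\Theta_\ell-\bar\vt_\ell\|>1$, and let $D_\ell=\E\max_{i\le\ell\wedge\tau}\|\Theta_i-\bar\vt_i\|^2$. Before time $\tau$ both parameters lie in the ball of radius $R+1$. So \eqref{eq:lipF}, \eqref{eq:lipE} and Doob's inequality give
\[
D_\ell\le3\,\E\max_i\|\cR_i\|^2+C\delta\sum_{i<\ell}D_i+o(1).
\]
By Gronwall's inequality and \eqref{eq:residual}, $\lim_{h\to0}\limsup_dD_{\ell_\kappa}=0$. For $a\in(0,1)$ we have $\PP(\max_\ell\|\Theta_\ell-\bar\vt_\ell\|>a)\le D_{\ell_\kappa}/a^2$. Also $\sup_t\|\bar\vt_{\lfloor t/\delta\rfloor}-\check\vt_t\|\le\omega$. Letting $\kappa=\kappa(d)$ tend to infinity slowly enough yields a coupling satisfying \eqref{eq:coupling}.

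It remains to prove \eqref{eq:observables}. By \eqref{eq:coupling} and Step 1, it suffices to show that $\sup_t|\varphi(\check\vt_t)-\E\varphi(\check\vt_t)|\to0$ in probability. For fixed $t$, the variable $\varphi(\check\vt_t)$ is a $C$-Lipschitz function of $\xi_t$, so its variance is $O(\delta)$. Apply this at the times $jh$, use \eqref{eq:modulus} between them, and let $h\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Both $\Cov(\xi_t)$ and $\Sigma_t$ solve the same linear equation, so they coincide. Hence the left side of \eqref{eq:approx} is zero. The other hypotheses of Proposition~\ref{prop:shadow} follow from Lemma~\ref{lem:exist}.
\end{proof}

\section{Characterization of ballistic universality}\label{sec:criterion}

In this section we prove Theorem~\ref{thm:criterion}. Every task in Definition~\ref{def:task} satisfies Assumption~\ref{a:data}, because $(Y,0)$ does and the means and teachers are bounded.

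\subsection{Sufficiency}
We lift a solution of \eqref{eq:ode} to an approximate solution of \eqref{eq:closure}.

\begin{proof}[\textbf{Proof of sufficiency in Theorem~\ref{thm:criterion}}]
Let $(A_t,Q_t,w_t)$ solve \eqref{eq:ode} on $[0,T]$. In Proposition~\ref{prop:shadow} take this $w_t$, and
\[
m_t=UA_t,\qquad H_t=\bar H_t\otimes I_d,\qquad V_t=\bar V_t\otimes I_d .
\]
The rows of $\xi_t$ are then i.i.d.\ $\cN(0,Q_t^d/d)$, where $Q^d$ solves $\dot Q^d=-\bar H_tQ^d-Q^d\bar H_t+d\delta\,\bar V_t$ from zero. Thus $Q_t^d\to Q_t$ uniformly. If $c=0$, then $Q_t=0$.

Fix $t$. We claim that, for every $f$ of order $2q$,
\begin{equation}\label{eq:three}
\E E_f(\vt_t)\to\bE f,\qquad\|\E v_f(\vt_t)-U\bE[\zeta f]\|\to0,\qquad\sqrt\delta\,\|\E M_f(\vt_t)-\bE[f]I\|_\Fr\to0 .
\end{equation}
Given $X$, the vector $\xi_t^\top X$ has the law of $\rho(Q_t^d)^{1/2}G$. So in the three expectations we may evaluate $f$ at
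\[
\big(A_t^\top U^\top X+\rho(Q^d_t)^{1/2}G,\ w_t,\ (J,\theta_*^\top X)\big).
\]
We compare this with the point
\[
\big(A_t^\top(\beta_J+W)+Q_t^{1/2}G,\ w_t,\ (J,A_*^\top(\beta_J+W))\big).
\]
Both points have tame norm, as $G$ is independent of $\rho$. Their difference tends to zero in probability; here we use (U3) if $c>0$, and $Q_t=0$ if $c=0$. By continuity of $f$ and \eqref{eq:replace}, we may evaluate $f$ at the second point instead. Averaging over $G$ then gives a variable $\phi_J(W)$, where each $\phi_a$ is a fixed continuous function bounded by $C(1+\|W\|)^{2q}$.

By truncation and uniform integrability, (U1), (U2) and (U4) extend to $\phi_a$, and (U1) extends to $W\phi_a(W)$. The first limit in \eqref{eq:three} now follows from (U1). The second follows from (U1) and (U2), on writing
\[
X=U(\beta_J+W)+PY+(\mu^J-U\beta_J).
\]
If $c=0$, the third holds because $\sqrt\delta\|M\|_\Fr\le\sqrt{d\delta}\|M\|_\op$. If $c>0$, it follows from (U1) and (U4), since $\E[\phi_J(W)(XX^\top-YY^\top)]$ has bounded rank and bounded norm.

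Applying \eqref{eq:three} to $\partial_{w_b}\psi$, $g_a$, $\partial_bg_a$ and $g_ag_b$ gives \eqref{eq:approx}. We conclude by applying \eqref{eq:observables} to the entries of $U^\top\theta$, $\theta^\top\theta$ and $w$. Their means at $\vt_t$ are $A_t$, $A_t^\top A_t+Q_t^d$ and $w_t$.
\end{proof}

\subsection{Necessity}
We read the conditions off from three explicit tasks.

\begin{proof}[\textbf{Proof of necessity in Theorem~\ref{thm:criterion}}]
In each task take $k_1=k_2=1$, $\Lambda=0$, $\Theta_0=0$ and $\theta_*=U$. Let $J$ be a uniform sign, and let both means be zero. Thus $X=Y$ and $y=(J,W)$. Fix a bounded continuous $f$, and put
\[
v=\E[f(W)Y],\qquad M=\E[f(W)^2YY^\top],\qquad a=\pi(f^2).
\]
The losses below satisfy Assumption~\ref{a:loss} with exponent $0$, and hence with any $q$.

\medskip\noindent\emph{Task 1: $\psi=wf(W)$.}
After $\lfloor1/\delta\rfloor$ steps, the $w$-coordinate of SGD is $-\E f(W)+o(1)$ in probability, by Chebyshev's inequality. The solution of \eqref{eq:ode} has $w_t=-t\pi(f)$. This proves (U1).

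\medskip\noindent\emph{Task 2: $\psi=xf(W)$.}
The closure \eqref{eq:closure} has $m_t=-tv$ and $\Sigma_t=t\delta M$, while \eqref{eq:ode} has $Q_t=tca$. By hypothesis, $\|P\theta\|^2=\|\theta\|^2-\|U^\top\theta\|^2$ converges to $Q_t$. Comparing with \eqref{eq:observables},
\[
t^2\|Pv\|^2+t\delta\tr M\to tca\qquad\text{for every }t .
\]
Using two values of $t$, we get $\|Pv\|\to0$, which is (U2), and $\delta\tr M\to ca$. This finishes the case $c=0$. From now on $c>0$, so that $d^{-1}\tr M\to a$.

\medskip\noindent\emph{Task 3: $\psi=Jxf(W)+\eps w\cos x$, with $0\le\eps\le1$.}
Denote the iterates by $(\theta^\eps_\ell,w_\ell^\eps)$, using the same samples for all $\eps$. Fix $t$ and let $\ell\le t/\delta$. Then $|w_\ell^\eps|\le\eps t$ and
\[
\theta_\ell^\eps-\theta^0_\ell=\delta\sum_{i<\ell}\eps w^\eps_i\sin\langle\theta_i^\eps,Y_{i+1}\rangle\,Y_{i+1},
\]
where $Y_i$ is the $i$th sample. Each summand has conditional mean of norm $O(\eps^2)$ and second moment $O(\eps^4d)$. Hence $\E\|\theta^\eps_\ell-\theta^0_\ell\|^2=O(\eps^4)$, uniformly in $d$. For $\eps=0$ the closure has $m_s=0$ and $\Sigma_s=s\delta M$. Apply \eqref{eq:observables} to $\varphi(\theta)=\E\cos\langle\theta,Y\rangle$ along $\theta^0$. For $\eps>0$ this gives
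\[
-\eps^{-1}\E w^\eps_{\lfloor t/\delta\rfloor}=\delta\sum_{i<\lfloor t/\delta\rfloor}\E\varphi(\theta^\eps_i)=\int_0^t\E e^{-s\delta\langle Y,MY\rangle/2}\,ds+O(\eps^2)+o(1).
\]
On the other hand, \eqref{eq:ode} has a global solution with $A\equiv0$ and
\[
\dot w=-\eps e^{-Q/2},\qquad\dot Q=2\eps wQe^{-Q/2}+ca+c\eps^2w^2\,\E\sin^2(\sqrt Q\,G).
\]
For this solution $Q_s=sca+O(\eps^2)$, and so $-w_t/\eps=\int_0^te^{-sca/2}ds+O(\eps^2)$. By hypothesis and bounded convergence, $\E w^\eps_{\lfloor t/\delta\rfloor}\to w_t$. Letting $d\to\infty$ and then $\eps\to0$, we obtain
\[
\int_0^t\E e^{-s\delta\langle Y,MY\rangle/2}\,ds\to\int_0^te^{-sca/2}\,ds\qquad\text{for every }t .
\]
The nonnegative variables $\delta\langle Y,MY\rangle$ are tight, and the last display determines the Laplace transform of any subsequential limit. Therefore
\begin{equation}\label{eq:quad}
d^{-1}\langle Y,MY\rangle\to a
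\end{equation}
in probability. The convergence also holds in $L^1$, since the left side is at most $C\rho^2$.

\medskip\noindent\emph{Conclusion.}
By \eqref{eq:quad} and (U1), $d^{-1}\|M\|_\Fr^2=\E[f(W)^2d^{-1}\langle Y,MY\rangle]\to a^2$. Together with $d^{-1}\tr M\to a$, this gives $d^{-1}\|M-aI\|_\Fr^2\to0$. That is (U4) for $f^2$. Every bounded continuous function is a difference of two such squares, so (U4) follows. Finally, take $f=1$, so that $M=\E YY^\top$. Then
\[
d^{-1}\E|\langle Y,(M-I)Y\rangle|\le d^{-1}\|M\|_\op\|M-I\|_{\tr}\le Cd^{-1/2}\|M-I\|_\Fr\to0,
\]
and \eqref{eq:quad} gives (U3).
\end{proof}

\section{Product measures, random frames and counterexamples}

We end by checking the criterion in examples. Since $W$ is tight, \eqref{eq:replace} and an approximation argument show that it is enough to verify (U1), (U2) and (U4) for $f\in C_c^\infty(\R^r)$. It is even enough to do so for a countable, uniformly dense subset of these functions.

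\subsection{Product measures}
In this subsection $Y_i$ is the $i$th coordinate of $Y$.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:product}}]
We first check Assumption~\ref{a:data}. Let $p=2q+2$. Split $Y_i=Y_i'+Y_i''$ into centered functions of $Y_i$, with $Y_i'$ bounded and $\|Y_i''\|_{L^p}\le\eps$. For unit $v$, the Marcinkiewicz--Zygmund inequality gives $\|\langle v,Y''\rangle\|_{L^p}\le C_p\eps$ and $\|\langle v,Y'\rangle\|_{L^{p+1}}\le C_\eps$. As $\eps$ is arbitrary, the marginals are tame. The law of large numbers gives (U3), and with it the norm condition in Assumption~\ref{a:data}.

Next we show that (U4) holds for every frame. The variables $Y_iY_j$, $i<j$, are orthonormal. By Bessel's inequality, $\sum_{i\ne j}\E[f(W)Y_iY_j]^2\le2\|f\|_\infty^2$. For the diagonal, split $Y_i^2-1$ into a bounded centered function of $Y_i$ and a remainder of $L^1$ norm at most $\eps$. The bounded parts are orthogonal, so
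\[
\frac1d\sum_i\E[f(W)(Y_i^2-1)]^2\le\|f\|_\infty^2\Big(\frac{C_\eps}d+2\eps^2\Big).
\]
This proves (U4).

Now let $U$ be as in (b). By orthogonality, the first $r_0$ rows of $U'$ vanish. So Lindeberg's theorem gives (U1) with $\pi=\nu^{\otimes r_0}\otimes\gamma_{r-r_0}$. For (U2), take $f\in C_c^\infty$ and $i>r_0$. Let $u_i$ be the $i$th row of $U$, and let $W^i=W-u_iY_i$, which is independent of $Y_i$. Then
\[
\E[Y_if(W)]=\int_0^1\E\big[Y_i^2\langle u_i,\nabla f(W^i+su_iY_i)\rangle\big]\,ds .
\]
Comparing this integrand and $\nabla f(W)$ with their values at $W^i$, we get
\[
\big|\E[Y_if(W)]-\langle u_i,\E\nabla f(W)\rangle\big|\le C\|u_i\|\,\E\big[(1+Y_1^2)\min\{1,\|U'\|_\infty|Y_1|\}\big].
\]
The last expectation tends to zero, and $\sum_i\|u_i\|^2=r$. So $\E[f(W)Y]-U\E\nabla f(W)$ has norm $o(1)$ outside its first $r_0$ coordinates. Since $P$ annihilates $U$, and in particular $e_1,\dots,e_{r_0}$, this is (U2). Theorem~\ref{thm:criterion} now gives (b). The case $r_0=0$ is the first assertion of (a).

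For the converse in (a), suppose that (U1) holds with $\pi=\gamma_r$ and that $\|U\|_\infty\not\to0$. Along a subsequence, some column $u$ of $U$ has an entry converging to $\alpha\ne0$. The contribution of the other entries to $\langle u,Y\rangle$ is independent of that term, and is tight. Passing to a further subsequence, we find that $\cN(0,1)$ is the law of $\alpha Y_1$ plus an independent variable. By Cram\'er's theorem \cite{Cramer}, independent summands of a Gaussian are Gaussian. Hence $\nu$ is Gaussian.
\end{proof}

\subsection{Random frames}
Here the linearization lemma supplies the conditions directly.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:random}}]
Suppose that the ballistic limit is $\gamma_r$. In Task 3 with $f=1$, the iterates do not depend on $U$, and $M=I$. So the derivation of \eqref{eq:quad} applies and gives $\|Y\|^2/d\to1$.

Conversely, suppose that $\rho=\|Y\|/\sqrt d\to1$ in probability. Write $U=\xi(\xi^\top\xi)^{-1/2}$, where $\xi\in\R^{d\times r}$ has i.i.d.\ $\cN(0,1/d)$ entries. Then $P\xi=0$, and $\|U-\xi\|\to0$ in probability. Let $f\in C_c^\infty(\R^r)$. The average of $f(\xi^\top Y)$ over $\xi$ is $\int f(\rho z)\,d\gamma_r(z)$, which tends to $\gamma_r(f)$ in probability. By \eqref{eq:replace} and isotropy,
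\[
\E E_f(\xi)\to\gamma_r(f),\qquad\|\E v_f(\xi)\|\to0,\qquad\|\E M_f(\xi)-\gamma_r(f)I\|_\op\to0,
\]
and likewise for $\partial_af$. Lemma~\ref{lem:linear} then gives, in probability over $\xi$,
\[
E_f(\xi)\to\gamma_r(f),\qquad\Big\|v_f(\xi)-\sum_a\gamma_r(\partial_af)\xi^a\Big\|\to0,\qquad d^{-1/2}\|M_f(\xi)-\gamma_r(f)I\|_\Fr\to0 .
\]
By \eqref{eq:replace}, we may replace the argument $\xi$ of $E_f$, $v_f$ and $M_f$ by $U$. So (U1), (U2) and (U4) hold in probability for each such $f$. Every subsequence therefore has a further subsequence along which they hold almost surely for a countable dense set of $f$. We conclude by applying Theorem~\ref{thm:criterion} conditionally on $U$.
\end{proof}

\subsection{Two counterexamples}\label{sec:counter}
The first shows that bounded second moments do not suffice in Theorem~\ref{thm:main}. Let $X$ be uniform on $\{\pm\sqrt d\,e_i\}_{i\le d}$, so that $\E XX^\top=I$ and $\|X\|^2=d$. Take $\psi=x$, $\Lambda=0$, $\theta_0=0$ and $\delta=1/d$. Every iterate lies in the lattice $d^{-1/2}\mathbb Z^d$, whereas $\vt_1\sim\cN(0,I/d)$. By the law of large numbers, the squared distance from $\vt_1$ to the lattice converges to $\E\operatorname{dist}(G,\mathbb Z)^2>0$, where $G\sim\cN(0,1)$. So no coupling satisfies \eqref{eq:coupling}.

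The second shows that (U4) cannot be omitted. Let $d$ be odd, let $U=e_1$, and let $Y_1\sim\cN(0,1)$. Given $Y_1$, let the coordinates $Y_i$, $i\ge2$, be independent centered Gaussians with variances $1+\frac12(-1)^i\operatorname{sign}(Y_1)$. Then $Y$ is centered and isotropic, its marginals are uniformly sub-Gaussian, and (U1)--(U3) hold with $\pi=\gamma_1$. For $f=\tanh$, however, the matrix in (U4) has $d-1$ diagonal entries of absolute value $\frac12\E|\tanh Y_1|$. By Theorem~\ref{thm:criterion}, the Gaussian limit holds for every task on $U$ when $c=0$, and fails for some task whenever $c>0$.

\end{document}
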